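# THE NONSMOOTH TERM OF AN EXACT PENALTY AND THE CONVERGENCE RATE OF LASSERRE'S HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error $e_d$ of the sum of squares relaxation of order $d$ of a polynomial program with Archimedean constraints. Assume that the Mangasarian-Fromovitz condition holds at every global solution. We show that $e_d$ has a convergence exponent $\alpha\in[2,\infty]$, and we give a necessary and sufficient condition for $\alpha=2$. In that case the error has exact order $d^{-2}$, even if products of constraints are allowed. The coefficient of $d^{-2}$ is bounded by a multiple of the least coefficient of the nonsmooth term that makes a Lagrangian an exact penalty function. Hence $\alpha>2$ whenever each solution has a unique multiplier, with no second order assumption, and every rational $\alpha>2$ occurs in this way. Under quadratic growth and strict complementarity, $\alpha>2$ holds if and only if the nonsmooth term can be taken arbitrarily small.

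**AMS Classifications:** 90C23, 90C31, 90C46, 14P10.

**Key Words:** Polynomial optimization, sums of squares, exact penalty, Lagrange multipliers, rate of convergence.

## 1.- Introduction

Let $f,g_1,\dots,g_p$ be real polynomials in $n$ variables, and let $(I,J)$ be a partition of $\{1,\dots,p\}$. We study the problem

$$\min f(x)\ ;\ g(x)\ll0. \tag{P}$$

The notation is that of Bonnans [7]. The relation $z\ll0$ means $z_I=0$ and $z_J\le0$, and $z^\sharp$ is obtained from $z$ by replacing $z_J$ with its positive part. The norm $|\cdot|$ is Euclidean. A solution always means a global solution, and $f^*$ is the optimal value.

Lasserre's hierarchy [15] replaces Lagrange multipliers by polynomials. Let $Q_d$ be the set of sums

$$\sigma_0-\sum_{j\in J}\sigma_jg_j+\sum_{i\in I}q_ig_i,$$

where the $\sigma_j$ are sums of squares and every term has degree at most $2d$. The larger set $T_d$ also allows terms $\sigma_F\prod_{j\in F}(-g_j)$ with $F\subset J$. The errors of the two relaxations are

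$$e_d:=\inf\{\varepsilon\ ;\ f-f^*+\varepsilon\in Q_d\},\qquad \tilde e_d:=\inf\{\varepsilon\ ;\ f-f^*+\varepsilon\in T_d\}.$$

*We assume throughout that (P) is feasible and Archimedean*, the latter meaning that $c-|x|^2\in Q_d$ for some $c$ and $d$. Then $0\le\tilde e_d\le e_d\to0$ by Putinar's theorem [18].

Two kinds of results describe the speed of convergence. The first concerns nondegenerate problems. Nie [17] proved finite convergence under linear independence, strict complementarity and second order sufficiency, and Huang [13] bounded the order at which it occurs.

The second concerns the worst problem in a class. General upper bounds are given in [2, 11]. Bounds of order $d^{-2}$, possibly with logarithmic factors, were obtained for the sphere [9], the cube [10, 16] and one variable [12]. Lower bounds for particular examples appear in [3, 12, 21], and sharp worst case bounds have recently been given in [5, 22]. We claim no priority for the order $d^{-2}$ as an upper bound. Our question is which problems are this slow.

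The answer is tied to the potential

$$\mathcal L_r(x,\lambda):=f(x)+\lambda^tg(x)+r|g(x)^\sharp|. \tag{1.1}$$

Bonnans [7, Theorem 1] proved the following. Let a local solution $\bar x$ have a unique multiplier $\bar\lambda$. Let $0\le\lambda_j\le\bar\lambda_j$ for $j\in J$, with $\lambda_j<\bar\lambda_j$ whenever $\bar\lambda_j>0$. Then $\bar x$ is a local minimizer of $\mathcal L_r(\cdot,\lambda)$ for every $r>|\lambda-\bar\lambda|$. Thus $r$ can be arbitrarily small.

We show that the least admissible $r$ controls the $d^{-2}$ term of the error. Under the Mangasarian-Fromovitz condition we determine exactly when this term is present, and we prove that the error always has an exponent. The solutions need not be isolated. To our knowledge these results are new.

Section 2 states the main results. Section 3 decomposes a solution of the relaxation into pieces concentrated at scale $1/d$. Section 4 shows that polynomial multipliers vary slowly below that scale. The main proofs are in section 5. Section 6 gives second order criteria and examples.

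## 2.- Main Results

We say that (MF) holds at a feasible point $\bar x$ if the gradients $\nabla g_i(\bar x)$, $i\in I$, are independent, and some $\xi\in\ker g_I'(\bar x)$ satisfies $g_j'(\bar x)\xi<0$ for all active $j\in J$.

Let $\mathcal P$ be the set of positive semidefinite $n\times n$ matrices with trace at most 1. We write $q''\bullet\Sigma:=\operatorname{tr}(q''\Sigma)$, componentwise in the case of $g$.

A *test sequence* at a solution $\bar x$ consists of $t_k\downarrow0$, $x_k\to\bar x$ and $\Sigma_k\in\mathcal P$ such that

$$\big|\big(g(x_k)+t_k\,g''(x_k)\bullet\Sigma_k\big)^\sharp\big|=o(t_k), \tag{2.1}$$

$$\nabla g_j(x_k)^t\,\Sigma_k\nabla g_j(x_k)=O\big(t_k+|g_j(x_k)|\big),\qquad j=1,\dots,p. \tag{2.2}$$

Its *gain* is

$$\limsup_k\Big(\frac{f^*-f(x_k)}{t_k}-f''(x_k)\bullet\Sigma_k\Big).$$

Let $\gamma(\bar x)\in[0,\infty]$ be the supremum of the gains at $\bar x$, and let $\gamma$ be the supremum of $\gamma(\bar x)$ over all solutions.

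To interpret this, add to $x_k$ a small centered noise of covariance $2t_k\Sigma_k$. Condition (2.1) says that the constraints hold on average, up to $o(t_k)$. Condition (2.2) says that the noise is almost tangent to the almost active constraints. The gain is the rate at which the average cost falls below $f^*$.

**Theorem 1.** *Assume that (MF) holds at every solution. Then $\gamma$ is finite, and*

$$\alpha:=\lim_{d\to\infty}\frac{-\log e_d}{\log d}$$

*exists in $[2,\infty]$, with the convention $-\log0=\infty$. Moreover:*

*(i) If $\gamma>0$, there are $c,C>0$ such that $cd^{-2}\le\tilde e_d\le e_d\le Cd^{-2}$ for all large $d$.*

*(ii) If $\gamma=0$, then $\alpha>2$.*

In particular, a rate such as $d^{-2}/\log d$ is impossible under (MF).

Let $r(\bar x)$ be the infimum of those $r\ge0$ for which $\bar x$ is a local minimizer of $\mathcal L_r(\cdot,\lambda)$, for some $\lambda$ with $\lambda_J\ge0$ and $\lambda^tg(\bar x)=0$. Let $\bar r$ be the supremum of $r(\bar x)$ over all solutions.

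**Theorem 2.** *(i) If $\bar r<\infty$, then for some $\delta>0$*

$$e_d\le C\,\bar r\,d^{-2}+O(d^{-2-\delta}),$$

*where $C$ depends only on $g$ and the degree of $f$. No constraint qualification is needed.*

*(ii) If every solution has a unique Lagrange multiplier, then $\alpha>2$.*

*(iii) For every rational $a>2$, there is a problem satisfying the hypothesis of (ii) for which $e_d$ and $\tilde e_d$ both have exact order $d^{-a}$.*

Theorem 3 gives a converse of (i) under quadratic growth and strict complementarity. We do not know whether a finite $\alpha$ is always rational.

In the proofs, $d$ is large, and $c,C$ are positive constants independent of $d$ that may change from line to line. We use two facts from [6]. A semialgebraic subset of $(0,\infty)$ that accumulates at 0 contains an interval $(0,t_0)$. A semialgebraic function of $t>0$ either vanishes near 0 or is asymptotic there to a constant times a power of $t$.

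## 3.- A Localization Operator

Let $D\ge3$ bound the degrees of $f$ and the $g_j$. By the Archimedean property, every polynomial lies in some $Q_d$ after a large constant is added to it. Fix $R\ge1$ and $d_0\ge D$ such that $R\pm x_i$, $R^2-x_i^2$ and $R\pm g_j$ all belong to $Q_{d_0}$.

A telescoping sum gives $R^{2|\kappa|}-x^{2\kappa}\in Q_{|\kappa|+d_0}$ for every multi-index $\kappa$. Adding the squares $(x^\kappa\pm x^{\kappa'})^2$, we obtain

$$\deg q\le2(d-d_0)\ \Longrightarrow\ c\pm q\in Q_d\ \text{ for some } c. \tag{3.1}$$

A *pseudo-expectation of order $k$* is a linear form $\ell$ on the polynomials of degree at most $2k$, nonnegative on $Q_k$, with $\ell(1)=1$. It satisfies the Cauchy-Schwarz inequality, vanishes on the multiples of $g_i$ for $i\in I$, and has $\ell(g)\ll0$.

Set $\|q\|_{2k}:=\ell(q^{2k})^{1/2k}$ when the order of $\ell$ permits. Hurwitz [14] showed that $\sum_{i\le2k}y_i^{2k}-2k\prod_{i\le 2k}y_i$ is a sum of squares. After scaling, this gives

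$$|\ell(q_1\cdots q_{2k})|\le\|q_1\|_{2k}\cdots\|q_{2k}\|_{2k}. \tag{3.2}$$

Some factors may equal 1. It follows that $\|\cdot\|_{2k}$ is a seminorm, that it increases with $k$, and that it dominates $|\ell(\cdot)|$.

Let $\ell$ have order $k\ge k_0:=d_0+D$. Its mean $m:=\ell(x)$ lies in $[-R,R]^n$, and $|\ell(f)|\le C$ by (3.1). We call $\ell$ *$(h,A)$-concentrated* if, for all $i$ and $j$,

$$\|x_i-m_i\|_{2k}\le h,\qquad \|g_j'(m)(x-m)\|_{2k}\le h\big(|g_j(m)|+Ah^2\big)^{1/2}. \tag{3.3}$$

The covariance $W:=\ell((x-m)(x-m)^t)$ is then positive semidefinite, with trace at most $nh^2$. If $h\le1$ and $q$ is a fixed polynomial of degree at most $D$, then

$$\ell(q)=q(m)+\tfrac12q''(m)\bullet W+O\big(h^2\sqrt{\operatorname{tr}W}\big). \tag{3.4}$$

Indeed, in each Taylor monomial of degree at least 3, we split off one factor by Cauchy-Schwarz and bound the rest by (3.2).

The next proposition reweights a pseudo-expectation by squares, a device used by Barak, Kothari and Steurer [4]. Squared kernels also appear in [9, 10], and constraint values are used as additional variables in [11].

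**Proposition 3.1.** Fix $k\ge k_0$ and $\eta\in(0,1)$. For large $d$ there are a measure $\mu$ of mass at most 2, pseudo-expectations $\ell_\omega$ of order $k$, and numbers $h_\omega>0$, with the following properties.

(i) $e_d=\int(f^*-\ell_\omega(f))\,d\mu+O(d^{-M})$ for every $M$.

(ii) $\int h_\omega^{2k}\,d\mu\le Cd^{-2k}$, where $C$ depends only on $k$, $D$ and $g$.

(iii) If $h_\omega\le1$, then $\ell_\omega$ is $(h_\omega,d^\eta)$-concentrated.

**Proof.** a) Consider the space of polynomials $q$ such that $c\pm q\in Q_d$ for some $c$. On it, $q\mapsto\inf\{c\ ;\ c+q\in Q_d\}$ is finite and sublinear. By the Hahn-Banach theorem, this function has a linear minorant $-\ell$ that agrees with it at $f$. By (3.1), $\ell$ is a pseudo-expectation of order $d-d_0$, and

$$\ell(f)=f^*-e_d.$$

b) Put $N:=\lfloor d/(4(n+p)D)\rfloor$, $k':=kD$, $a:=N^{\eta-2}$ and $T:=[-1+a,1-a]$. Fix a nonzero even smooth function $\chi$ supported in $[-1,1]$, and set

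$$K(\varphi):=c_N\sum_{\nu\in\mathbb Z}\chi(\nu/N)\cos\nu\varphi,\qquad\text{with }\int_{-\pi}^\pi K^2=1.$$

Poisson's formula gives $|K(\varphi)|\le C_M\sqrt N(1+N|\varphi|)^{-M}$ on $[-\pi,\pi]$, for every $M$. For $\omega\in[0,\pi]$, define a polynomial $\psi_\omega$ of degree at most $N$ and a number $\beta_\omega$ by

$$\psi_\omega(\cos\varphi):=K(\varphi-\omega)+K(\varphi+\omega),\qquad \beta_\omega:=(\sin^2\omega+N^{-2})^{1/2}.$$

We claim that, uniformly for $s\in T$ and for every $M$,

$$w(s):=\int_0^\pi\psi_\omega(s)^2d\omega=1+O(N^{-M}), \tag{3.5}$$

$$\int_0^\pi\psi_\omega(s)^2\Big(\frac{s-\cos\omega}{\beta_\omega}\Big)^{2k'}d\omega\le CN^{-2k'}. \tag{3.6}$$

For (3.5), note that $w(\cos\varphi)=1+(K*K)(2\varphi)$. When $\cos\varphi\in T$, the distance from $2\varphi$ to $2\pi\mathbb Z$ is at least $\sqrt a=N^{\eta/2-1}$, so the decay of $K$ applies. For (3.6), let $\vartheta$ be the distance from either $\varphi-\omega$ or $\varphi+\omega$ to $2\pi\mathbb Z$. Then

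$$|\cos\varphi-\cos\omega|\le\vartheta\sin\omega+\vartheta^2/2\le\beta_\omega\vartheta(1+N\vartheta),$$

and we use the decay of $K$ again.

c) Let $s_b$ run through the polynomials $x_i/2R$ $(i\le n)$ and $1-a+g_j/R$ $(j\in J)$. For large $d$ we have $1-a\pm s_b\in Q_{d_0}$.

By the Markov-Lukács theorem, a univariate polynomial $u\ge0$ on $T$ equals $\sigma_1(s)(1-a-s)+\sigma_2(s)(1-a+s)$, with sums of squares of degree at most $\deg u$. Hence

$$\ell\big(u(s_b)\,\sigma\big)\ge0\quad\text{for every sum of squares }\sigma, \tag{3.7}$$

provided the degrees fit. They do for large $d$, since all polynomials below have degree at most $d+O(1)$. In a product of univariate sums of squares in the $s_b$, we may therefore bound the factors one after another by their maxima on $T$.

For $\omega=(\omega_b)$ put $\Psi_\omega:=\prod_b\psi_{\omega_b}(s_b)$, and define

$$d\mu:=\ell(\Psi_\omega^2)\,d\omega,\qquad \ell_\omega(q):=\ell(\Psi_\omega^2q)/\ell(\Psi_\omega^2).$$

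If the denominator vanishes, so does the numerator, by Cauchy-Schwarz, and we discard $\omega$. For large $d$, each $\ell_\omega$ is a pseudo-expectation of any prescribed order.

For fixed $q$ we have $\int\ell_\omega(q)\,d\mu=\ell\big(q\prod_bw(s_b)\big)$. Write $\prod_bw(s_b)-1$ as the sum of the terms

$$u_b:=(w(s_b)-1)\prod_{b'<b}w(s_{b'}).$$

By (3.5) and (3.7), $\ell(u_b^2)=O(N^{-2M})$. Since $\ell(q^2)$ is bounded, we get

$$\int\ell_\omega(q)\,d\mu=\ell(q)+O(N^{-M}).$$

Taking $q=1$ and $q=f^*-f$ proves the bound on the mass and (i).

d) From now on the seminorms and the mean $m$ refer to $\ell_\omega$. Define $h\ge1/N$ by

$$h^{2k'}:=N^{-2k'}+\sum_b\big(\|s_b-\cos\omega_b\|_{2k'}/\beta_{\omega_b}\big)^{2k'}.$$

Relations (3.5)-(3.7) give $\int h^{2k'}d\mu\le CN^{-2k'}$. Also $\|s_b-\ell_\omega(s_b)\|_{2k'}\le2h\beta_{\omega_b}$, and so $\|x_i-m_i\|_{2k'}\le6Rh$.

If $s_b$ corresponds to $g_j$, then

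$$\beta_{\omega_b}^2\le2(1-\cos\omega_b)+N^{-2}\le2a+2|\ell_\omega(g_j)|+2h\beta_{\omega_b}+h^2.$$

As $a\le d^\eta h^2$, it follows that

$$\|g_j-\ell_\omega(g_j)\|_{2k'}\le Ch\big(|\ell_\omega(g_j)|+d^\eta h^2\big)^{1/2}. \tag{3.8}$$

For $j\in I$ the left hand side is zero, so (3.8) holds as well.

Let $h\le1$. The remainder $g_j-g_j(m)-g_j'(m)(x-m)$ consists of monomials in $x-m$ of degrees between 2 and $D$. By (3.2), its seminorm $\|\cdot\|_{2k}$ is $O(h^2)$. In particular $\ell_\omega(g_j)=g_j(m)+O(h^2)$. Together with (3.8), this gives (iii) when $h_\omega$ is a large enough constant multiple of $h$. Hölder's inequality gives (ii). ■

## 4.- An Estimate for Polynomial Multipliers

Stengle [21] and Baldi and Slot [3] obtained lower bounds by applying Markov's inequality to the multipliers. We need a version of this idea that separates the tangential scale $d^{-1}$ from the normal scale $d^{-2}$.

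Let (MF) hold at a solution $\bar x$, with direction $\xi$, and let $V:=\{x\in\mathbb R^n\ ;\ g_I(x)=0\}$. The implicit function theorem gives a holomorphic map $\pi$ on a neighborhood of a closed complex ball $U$ centered at $\bar x$. It is real on real points and satisfies

$$g_I(\pi(x))=0,\qquad \pi(x)=x+E(x)g_I(x), \tag{4.1}$$

with $E$ holomorphic. If $I=\emptyset$, then $\pi$ is the identity.

We have $\pi'(\bar x)\xi=\xi$. After shrinking $U$, on its real points we have $(g_j\circ\pi)'\xi\le-c$ for the $j\in J$ active at $\bar x$, and $g_j\circ\pi\le-c$ for the other $j\in J$. Fix a compact set $Y\subset V\cap\pi(U)$, with nonempty interior in $V$, on which $g_J<0$.

We use Sadullaev's theorem [20]. If a compact subset $Y$ of an irreducible complex algebraic set $Z$ is not pluripolar in $Z$, then on each compact subset of $Z$ all polynomials satisfy $|q|\le C^{\deg q}\max_Y|q|$.

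Take for $Z$ the component of the complex zero set of $g_I$ through the smooth point $\bar x$. Our set $Y$ is not pluripolar, because in a real analytic chart it contains an open subset of $\mathbb R^{\dim Z}$. Therefore

$$\max_U|q\circ\pi|\le e^{Cd}\max_Y|q|\qquad\text{if }\deg q\le2d. \tag{4.2}$$

When $\dim Z=0$ this is trivial.

**Proposition 4.1.** For each $A\ge1$ there are $\rho,B,C>0$ such that the following holds for large $d$. Let $m,y\in\mathbb R^n$ satisfy $|m-\bar x|\le\rho$, $|y|\le1$, and

$$|g(m)^\sharp|\le Ad^{-2},\qquad (g_j'(m)y)^2\le A\big(d^{-2}+|g_j(m)|\big)\quad\text{for all }j. \tag{4.3}$$

For $\zeta=(\zeta_1,\zeta_2)$ put

$$u(\zeta):=\zeta_1^2+\zeta_2^2+d^{-2},\qquad \Phi(\zeta):=\pi\big(m+\zeta_1y+Bu(\zeta)\xi\big).$$

(i) On $[-\rho,\rho]^2$, the point $\Phi(\zeta)$ is feasible, and $g_j(\Phi(\zeta))\le-u(\zeta)$ for all $j\in J$.

(ii) If $\deg q\le2d$ and $|q|\le1$ on $Y\cup\Phi([-\rho,\rho]^2)$, then $|q(\pi(m+\zeta_1y))|\le C$ for all complex $\zeta_1$ with $|\zeta_1|\le1/d$.

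**Proof.** For small real $\zeta_1$, (4.3) gives

$$|\zeta_1g_j'(m)y|\le\tfrac12\big(d^{-2}+|g_j(m)|\big)+\tfrac12A\zeta_1^2.$$

Hence $|g(m+\zeta_1y)^\sharp|\le C(d^{-2}+\zeta_1^2)$. By (4.1),

$$g_j(\pi(m+\zeta_1y))\le C_1u(\zeta),\qquad j\in J,$$

with $C_1$ independent of $B$ and $\rho$. Choose $B:=(C_1+1)/c$. Then take $\rho$ small and $d$ large, so that for complex $|\zeta_1|,|\zeta_2|\le\rho$ the argument of $\pi$ lies in $U$ and $|u|\le c$. The properties of $g_j\circ\pi$ on $U$ give (i).

For (ii), the function $v:=\log|q\circ\Phi|$ is subharmonic in each variable. It is nonpositive on the real square, and at most $Cd$ on the bidisc by (4.2). In a half disc of radius $\rho$, the harmonic measure of the arc at a point $z$ with $|z|\le\rho/2$ is $O(|\operatorname{Im}z|)$. Apply the maximum principle first in $\zeta_1$, with $\zeta_2$ real, and then in $\zeta_2$. This yields

$$v(\zeta)\le Cd\big(|\operatorname{Im}\zeta_1|+|\operatorname{Im}\zeta_2|\big),\qquad |\zeta_1|,|\zeta_2|\le\rho/2.$$

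Given $|\zeta_1|\le1/d$, choose $\zeta_2$ with $u(\zeta)=0$. Then $|\zeta_2|\le\sqrt2/d$ and $\Phi(\zeta)=\pi(m+\zeta_1y)$, which proves (ii). ■

## 5.- Proof of the Main Results

We prove in turn the upper bound, the lower bound, the existence of the exponent, and the comparison of $\gamma$ with the nonsmooth term.

**Proposition 5.1.** If $\gamma<\infty$, then $e_d\le C\gamma d^{-2}+O(d^{-2-\delta})$ for some $\delta>0$, where $C$ depends only on $g$ and $D$.

**Proof.** a) For $t>0$ and $A\ge1$, let $\Gamma(t,A)$ be the maximum of $f^*-f(x)-tf''(x)\bullet\Sigma$ over all $x\in[-R,R]^n$ and $\Sigma\in\mathcal P$ such that

$$\big|\big(g(x)+tg''(x)\bullet\Sigma\big)^\sharp\big|\le t^{5/4},\qquad \nabla g_j(x)^t\Sigma\nabla g_j(x)\le A(t+|g_j(x)|)\quad\text{for all }j.$$

The function $\Gamma$ is nonnegative, semialgebraic, and nondecreasing in $A$.

Fix $A$ and let $t\downarrow0$. Every limit point of maximizers $x$ is feasible and has cost at most $f^*$, so it is a solution. The corresponding subsequence is a test sequence. Hence $\limsup_{t\downarrow0}\Gamma(t,A)/t\le\gamma$.

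It follows that the semialgebraic function

$$A(t):=\sup\{A\in[1,1/t]\ ;\ \Gamma(t,A)\le(\gamma+1/A)t\}$$

tends to infinity. So $A(t)>t^{-\eta}$ for some $\eta\in(0,1/2]$ and all small $t$. By monotonicity in $A$,

$$\Gamma(t,t^{-\eta})\le\gamma t+t^{1+\eta}. \tag{5.1}$$

b) Apply Proposition 3.1 with $k=k_0$ and with $\eta/2$ in place of $\eta$. The set where $h_\omega>d^{-1/2}$ has measure $O(d^{-k})$, so it contributes $O(d^{-3})$ to $e_d$.

For the other $\omega$, let $m$ and $W$ be the mean and covariance of $\ell_\omega$. Put $t:=nh_\omega^2/2$ and $\Sigma:=W/2t\in\mathcal P$. By (3.4) and $\ell_\omega(g)\ll0$,

$$\big|\big(g(m)+tg''(m)\bullet\Sigma\big)^\sharp\big|=O(t^{3/2}).$$

By (3.3),

$$\nabla g_j(m)^t\Sigma\nabla g_j(m)\le2d^{\eta/2}(t+|g_j(m)|).$$

Since $t\le n/2d$, we have $2d^{\eta/2}\le t^{-\eta}$ for large $d$. So $(m,\Sigma)$ is admissible for $\Gamma(t,t^{-\eta})$, and (3.4) and (5.1) give

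$$f^*-\ell_\omega(f)\le\tfrac n2\gamma h_\omega^2+O(h_\omega^{2+2\eta}).$$

We integrate, using Proposition 3.1 and Hölder's inequality. This gives the result with $\delta=2\eta$. ■

**Proposition 5.2.** If (MF) holds at a solution $\bar x$ with $\gamma(\bar x)>0$, then $\tilde e_d\ge cd^{-2}$ for all large $d$.

**Proof.** a) Take a test sequence with gain greater than some $\gamma_0>0$, and let $A$ be its constant in (2.2). Given $\epsilon>0$, consider the $t>0$ for which some $x$ and some $\Sigma\in\mathcal P$ satisfy (2.2) with constant $A$, together with

$$|x-\bar x|\le\epsilon,\qquad \big|\big(g(x)+tg''(x)\bullet\Sigma\big)^\sharp\big|\le\epsilon t,\qquad f(x)+tf''(x)\bullet\Sigma\le f^*-\gamma_0t.$$

This set is semialgebraic and accumulates at 0, so it contains all small $t$. We may therefore choose such a pair $(x_t,\Sigma_t)$ for *every* small $t$, with $\epsilon\to0$ as $t\to0$.

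b) Let $\tau\in(0,1/2]$ be a constant to be fixed later, and set $t:=\tau^2/(2nd^2)$. The constants $C$ below do not depend on $\tau$.

Let $y_1,\dots,y_n$ be the columns of $\Sigma_t^{1/2}$. Let $X'$ be chosen uniformly among the $2n$ points $x_t\pm(\tau/d)y_l$. Its mean is $x_t$ and its covariance is $2t\Sigma_t$. Put $X:=\pi(X')$ and $X_0:=\pi(x_t)$.

We have $g_I(X')=O(t)$ and $\mathbb E\,g_I(X')=o(t)$. By (4.1), $X-X'$ is $O(t)$ and has mean $o(t)$. Consequently

$$\mathbb Ef(X)\le f^*-\gamma_0t+o(t),\qquad \mathbb E\,g_j(X)\le o(t)\quad(j\in J). \tag{5.2}$$

Moreover $g_j(x_t)\le Ct$, and both $g_j(X)$ and $g_j(X_0)$ differ from $g_j(x_t)$ by at most $C\sqrt{t(t+|g_j(x_t)|)}$. Put $J_t:=\{j\in J\ ;\ |g_j(x_t)|\le C_2t\}$, with $C_2$ large enough. Then

$$|g_j(X)|\le Ct\quad(j\in J_t),\qquad g_j(X)\le0,\ \ g_j(X_0)\le0\quad(j\in J\setminus J_t). \tag{5.3}$$

c) We may assume $\tilde e_d<d^{-2}$. Take $\varepsilon\in(\tilde e_d,d^{-2})$ and a representation of $f-f^*+\varepsilon$ in $T_d$. Grouping its terms gives

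$$f-f^*+\varepsilon=\sum_{F\subset J_t}q_F\prod_{j\in F}(-g_j)\quad\text{on }V. \tag{5.4}$$

Here $\deg q_F\le2d$, and $q_F\ge0$ wherever the constraints in $J\setminus J_t$ hold. At a feasible point all terms are nonnegative. Hence $0\le q_F\le C$ on $Y$.

Apply Proposition 4.1 with $m=x_t$ and $y=y_l$, enlarging $A$ if necessary. On the real square, Taylor's formula for $f\circ\pi$ gives

$$f(\Phi(\zeta_1,\zeta_2))+f(\Phi(-\zeta_1,\zeta_2))\le2f(X_0)+Cu\le2f^*+Cu.$$

Both points are feasible, so both values are at least $f^*$. Thus $f(\Phi)-f^*+\varepsilon\le Cu$. For $F\ne\emptyset$, (5.4) and Proposition 4.1(i) now give

$$0\le q_F(\Phi)\le Cu^{1-|F|}\le Cd^{2|F|-2}.$$

By Proposition 4.1(ii),

$$|q_F(\pi(x_t+\zeta_1y_l))|\le Cd^{2|F|-2}\qquad\text{for complex }|\zeta_1|\le1/d. \tag{5.5}$$

d) Evaluate (5.4) at $X$ and take expectations, using (5.3).

- The term with $F=\emptyset$ is nonnegative.
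- A term with $|F|\ge2$ has absolute value at most $Cd^{2|F|-2}t^{|F|}\le C\tau^2t$.
- For $F=\{j\}$, (5.5) and the Schwarz lemma give $|q_F(X)-q_F(X_0)|\le C\tau$. Since $0\le q_F(X_0)\le C$, (5.2) shows that this term has mean at least $-C\tau t-o(t)$.

Therefore $\varepsilon\ge(\gamma_0-C\tau)t-o(t)$. Fix $\tau$ small and let $\varepsilon\downarrow\tilde e_d$. For large $d$ we obtain $\tilde e_d\ge\gamma_0t/2=\gamma_0\tau^2/(4nd^2)$. ■

For $k\ge k_0$, let $\Delta_k(h)$ be the supremum of $f^*-\ell(f)$ over the $(h,1)$-concentrated pseudo-expectations of order $k$. This function is finite, nonnegative and semialgebraic.

An $(h,d^\eta)$-concentrated form is $(d^{\eta/2}h,1)$-concentrated. In Proposition 3.1, the set where $h_\omega>d^{\eta/2-1}$ has measure $O(d^{-k\eta})$. So, without any constraint qualification,

$$e_d\le2\Delta_k(d^{\eta-1})+O(d^{-k\eta}),\qquad 0<\eta<1. \tag{5.6}$$

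Under (MF) there is a reverse estimate.

**Proposition 5.3.** Assume (MF) at every solution. Let $\eta>0$, let $\nu\ge1$ be an integer, and let $k\ge k_0+2\nu$. Then

$$\Delta_k(d^{-1-\eta})\le e_d+O(d^{2-\nu\eta}).$$

**Proof.** a) Put $h:=d^{-1-\eta}$. It suffices to consider an $(h,1)$-concentrated $\ell$ with $\ell(f)\le f^*$. By (3.4), its mean satisfies $|g(m)^\sharp|\le Ch^2$ and $f(m)\le f^*+Ch^2$. Hence $m$ approaches the solution set as $d\to\infty$, uniformly in $\ell$. By compactness, we may apply Proposition 4.1, with $A=1$, at one of finitely many solutions $\bar x$.

Consider the Euclidean norm

$$|y|_m^2:=|y|^2+\sum_{j=1}^p\frac{(g_j'(m)y)^2}{|g_j(m)|+h^2}.$$

Its unit vectors satisfy (4.3). Let $z$ denote the coordinates of $x-m$ in an orthonormal basis for this norm. Each $z_i$ is a combination, with coefficients in $[-1,1]$, of the $n+p$ linear forms whose squares define the norm. So $\|z_i\|_{2k}\le Ch$ by (3.3), and

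$$|\ell(z^\kappa)|\le Ch^{|\kappa|},\qquad|\kappa|\le2k. \tag{5.7}$$

b) Let $\varepsilon\in(e_d,1)$. Put $v_0:=1$ and $v_j:=-g_j$. There are vectors $P_j$ of polynomials of degree at most $d$ such that

$$f-f^*+\varepsilon=\sum_{j\in\{0\}\cup J}v_j|P_j|^2\quad\text{on }V. \tag{5.8}$$

By Proposition 4.1(i), $|P_j|\le Cd$ on $Y\cup\Phi([-\rho,\rho]^2)$. Apply part (ii) of that proposition to the scalar product of $P_j$ with an arbitrary real unit vector.

Cauchy's inequalities then show that the homogeneous part of degree $s$ of the Taylor series of $P_j\circ\pi$ at $m$ is $O(d^{1+s})$ on the real sphere $|z|=1$. Hence, for $|\kappa|<\nu$, the vector coefficient of $z^\kappa$ has norm $O(d^{1+|\kappa|})$. Let $\hat P_j$ be the Taylor polynomial of degree $\nu-1$.

For $v=f$ or $v=v_j$, (4.1) gives $v\circ\pi=v+\sum_{i\in I}a_ig_i$, with fixed analytic functions $a_i$. Define $\hat v$ by replacing each $a_i$ with its Taylor polynomial of degree $\nu-1$ at $m$. Since $|y|\le|y|_m$, the coefficients of $\hat v$ in $z$ are bounded.

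c) The polynomial

$$\Theta:=\hat f-f^*+\varepsilon-\sum_j\hat v_j|\hat P_j|^2$$

has degree at most $3\nu+D\le2k$. By (5.8), it has no terms of degree less than $\nu$ in $z$. Its coefficient of $z^\kappa$ is $O(d^{2+|\kappa|})$. So (5.7) gives

$$|\ell(\Theta)|\le Cd^2(dh)^\nu=Cd^{2-\nu\eta}.$$

On the other hand, $\ell$ vanishes on the multiples of $g_i$, $i\in I$, and is nonnegative on $v_j|\hat P_j|^2$. Hence $\ell(\Theta)\le\ell(f)-f^*+\varepsilon$. Let $\varepsilon\downarrow e_d$ to conclude. ■

At a solution $\bar x$, let $g_{\rm act}$ collect the active constraints, equalities included. Define

$$\mathcal E(\bar x):=\ker g_{\rm act}'(\bar x),\qquad H(\lambda):=f''(\bar x)+\sum_j\lambda_jg_j''(\bar x),\qquad G:=\max_{|y|\le1}|g_{\rm act}''(\bar x)(y,y)|.$$

Let $\mathcal P(\bar x)$ be the set of $\Sigma\in\mathcal P$ with range in $\mathcal E(\bar x)$.

Given a test sequence, we may pass to a subsequence that realizes its gain and on which $\Sigma_k\to\Sigma$. By (2.2), $\Sigma\in\mathcal P(\bar x)$. By (2.1), every $\lambda$ with $\lambda_J\ge0$ satisfies

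$$\lambda^tg(x_k)\le-t_k\,\lambda^t\big(g''(\bar x)\bullet\Sigma\big)+o(t_k). \tag{5.9}$$

**Proposition 5.4.** If $r(\bar x)<\infty$, then $\gamma(\bar x)\le2G\,r(\bar x)$.

**Proof.** Let $(r,\lambda)$ be as in the definition of $r(\bar x)$. Along a test sequence, (2.1) gives $|g(x_k)^\sharp|\le Gt_k+o(t_k)$. Combine this with (5.9) and $\mathcal L_r(x_k,\lambda)\ge f^*$. The gain is then at most $rG-H(\lambda)\bullet\Sigma$.

For a unit vector $y\in\mathcal E(\bar x)$ and small $s$,

$$0\le\mathcal L_r(\bar x+sy,\lambda)+\mathcal L_r(\bar x-sy,\lambda)-2f^*\le s^2\big(y^tH(\lambda)y+rG\big)+o(s^2).$$

So $-H(\lambda)\bullet\Sigma\le rG$, and the gain is at most $2rG$. ■

**Proof of Theorem 1.** Under (MF), Robinson's error bound [19] says that the distance to the feasible set is $O(|g(x)^\sharp|)$ near each solution. Hence, for large $r$, the function $\theta_r:=f+r|g^\sharp|$ is at least $f^*$ near that solution. By compactness, one value of $r$ serves for all solutions. So $\bar r<\infty$, and $\gamma<\infty$ by Proposition 5.4.

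Propositions 5.1 and 5.2 now give (i), the bound $e_d=O(d^{-2})$, and the bound $e_d=O(d^{-2-\delta})$ when $\gamma=0$.

It remains to show that the limit exists. Suppose that $a>0$ and that $e_d\le d^{-a}$ for infinitely many $d$. Fix $\eta\in(0,1)$, and choose $\nu\ge(a+2)/\eta$ and $k\ge k_0+2\nu$. Proposition 5.3 gives

$$\Delta_k(h)=O(h^{a/(1+\eta)})$$

along a sequence $h\downarrow0$. Since $\Delta_k$ is semialgebraic, this holds for all small $h$. Then (5.6) gives $e_d=O(d^{-a(1-\eta)/(1+\eta)})$ for all large $d$. Letting $\eta\downarrow0$, we see that the lower limit of $-\log e_d/\log d$ is at least $a$. It therefore equals the upper limit. ■

**Proof of Theorem 2, (i) and (ii).** Part (i) follows from Propositions 5.1 and 5.4, since $G$ is bounded on the feasible set. If every solution has a unique multiplier, then (MF) holds at every solution (see [7]), and the theorem of Bonnans quoted in the introduction gives $\bar r=0$. This proves (ii). ■

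Part (iii) is proved at the end of the next section.

## 6.- Relation with Second Order Conditions

At a solution $\bar x$, let $\Lambda$ be the set of Lagrange multipliers. Under (MF) it is nonempty, convex and compact. The critical cone is

$$\mathcal C(\bar x):=\{y\ ;\ f'(\bar x)y\le0,\ g_{\rm act}'(\bar x)y\ll0\}.$$

*Quadratic growth* means that $f(x)\ge f^*+c|x-\bar x|^2$ for feasible $x$ near $\bar x$. Under (MF), Robinson's bound then gives, for large $r$,

$$\theta_r(x)\ge f^*+c|x-\bar x|^2\quad\text{for all }x\text{ near }\bar x. \tag{6.1}$$

*Strict complementarity* means that some multiplier is positive on all active inequalities. It implies $\mathcal C(\bar x)=\mathcal E(\bar x)$.

We compute $\gamma(\bar x)$ using the square root paths of perturbation theory, see [8]. Derivatives written without an argument are taken at $\bar x$.

**Proposition 6.1.** If (MF) holds at the solution $\bar x$, then

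$$\gamma(\bar x)\ge\sup_{y\in\mathcal C(\bar x),\ \Sigma\in\mathcal P(\bar x)}\ \min_{\lambda\in\Lambda}\ -H(\lambda)\bullet(\Sigma+yy^t),$$

with equality under quadratic growth.

**Proof.** Put $Z:=\Sigma+yy^t$. By linear programming duality, the problem

$$\min f'z\ ;\ g_{\rm act}'z+g_{\rm act}''\bullet Z\ll0$$

has a solution $z$, and its value is $\max_{\lambda\in\Lambda}\lambda^t(g''\bullet Z)$. Take $x_t:=\bar x+\sqrt{2t}\,y+tz$ and the constant matrix $\Sigma$. Taylor's formula gives (2.1). Condition (2.2) is trivial for inactive constraints. It holds for active ones because $\Sigma\nabla g_j(\bar x)=0$ and $x_t-\bar x=O(\sqrt t)$. Since $f'y=0$, the gain is $-\max_{\lambda\in\Lambda}H(\lambda)\bullet Z$. This proves the inequality.

Now assume quadratic growth, and take a test sequence with positive gain, reduced to a subsequence as before (5.9). Then $\theta_r(x_k)\le f^*+O(t_k)$. By (6.1), $(x_k-\bar x)/\sqrt{2t_k}$ is bounded, and we may assume that it converges to some $y$. This limit belongs to $\mathcal C(\bar x)$. For every $\lambda\in\Lambda$,

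$$f(x_k)+\lambda^tg(x_k)=f^*+t_k\,y^tH(\lambda)y+o(t_k).$$

By (5.9), the gain is at most $-H(\lambda)\bullet(\Sigma+yy^t)$. ■

**Theorem 3.** *Assume that (MF) holds at every solution.*

*(i) Suppose that at some solution $\bar x$, no multiplier makes $H(\lambda)$ positive semidefinite on $\mathcal E(\bar x)$. Then $e_d$ and $\tilde e_d$ have exact order $d^{-2}$.*

*(ii) Suppose that quadratic growth holds at every solution. Then $\alpha>2$ if and only if, for every solution $\bar x$ and every $y\in\mathcal C(\bar x)$, some multiplier makes the quadratic form $H(\lambda)$ nonnegative on $\mathcal E(\bar x)\cup\{y\}$.*

*(iii) Suppose that quadratic growth and strict complementarity hold at every solution. Then $\alpha>2$ if and only if $\bar r=0$.*

**Proof.** Apply the minimax theorem to $H(\lambda)\bullet Z$, with $\lambda\in\Lambda$ and $Z$ in the compact convex set

$$\{\Sigma+syy^t\ ;\ \Sigma\in\mathcal P(\bar x),\ 0\le s\le1\}.$$

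It shows that the supremum in Proposition 6.1 vanishes exactly when the condition in (ii) holds at $\bar x$. Together with Theorem 1, this proves (ii). Taking $y=0$ proves (i).

In (iii), $\bar r=0$ implies $\alpha>2$ by Theorem 2. Conversely, let $\alpha>2$ and let $\bar x$ be a solution. By (i), there is $\lambda\in\Lambda$ with $H(\lambda)$ positive semidefinite on $\mathcal E:=\mathcal E(\bar x)=\mathcal C(\bar x)$. Put $v:=x-\bar x$ and $\phi(v):=|v|^2+\operatorname{dist}(v,\mathcal E)$. Taylor's formula gives

$$f(x)+\lambda^tg(x)\ge f^*-C|v|\,\phi(v). \tag{6.2}$$

We have $f'v\ge-|\lambda|\,|(g_{\rm act}'v)^\sharp|$. So for $r\ge|\lambda|+1$, Hoffman's error bound for linear systems yields

$$f'v+r|(g_{\rm act}'v)^\sharp|\ge(f'v)^++|(g_{\rm act}'v)^\sharp|\ge c\operatorname{dist}(v,\mathcal E).$$

Hence $\theta_r(x)\ge f^*+c\operatorname{dist}(v,\mathcal E)-C|v|^2$. For large $r$, a convex combination of this inequality and (6.1) gives $\theta_r(x)\ge f^*+c\,\phi(v)$ near $\bar x$. With (6.2), it follows that for every $\epsilon\in(0,1)$ the function

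$$\mathcal L_{\epsilon r}\big(\cdot,(1-\epsilon)\lambda\big)=(1-\epsilon)(f+\lambda^tg)+\epsilon\theta_r$$

has a local minimum at $\bar x$. Thus $r(\bar x)=0$. ■

If a single multiplier satisfies the second order sufficient condition, we can say more. Neither a constraint qualification nor strict complementarity is needed.

**Proposition 6.2.** Suppose that every solution $\bar x$ has a multiplier $\lambda$ with $y^tH(\lambda)y>0$ for all nonzero $y\in\mathcal C(\bar x)$. Then $e_d=O(d^{-4+\epsilon})$ for every $\epsilon>0$.

**Proof.** By (5.6), it suffices to show that $\Delta_k(h)=O(h^4)$ for each $k\ge k_0$. Suppose not. Then along a sequence $h\downarrow0$ there are $(h,1)$-concentrated forms $\ell$ with $(f^*-\ell(f))/h^4\to\infty$. We may assume that their means $m$ converge to a solution $\bar x$.

Put $v:=m-\bar x$ and $s^2:=|v|^2+\operatorname{tr}W$, and let $\lambda$ be the multiplier in the hypothesis. By (3.4),

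$$f^*-\ell(f)\le f^*-\ell(f+\lambda^tg)=-\tfrac12H(\lambda)\bullet(vv^t+W)+O(s^3+h^2s). \tag{6.3}$$

This forces $h^2=o(s)$. Pass to a subsequence on which $v/s\to y$ and $W/s^2\to\Sigma$, so that $|y|^2+\operatorname{tr}\Sigma=1$.

From $\ell(f)\le f^*$, $\ell(g)\ll0$ and (3.4), we get $y\in\mathcal C(\bar x)$. For active $j$, (3.3) gives

$$\nabla g_j(m)^tW\nabla g_j(m)=O(h^2s+h^4)=o(s^2).$$

So the range of $\Sigma$ lies in $\mathcal E(\bar x)\subset\mathcal C(\bar x)$. Therefore $H(\lambda)\bullet(yy^t+\Sigma)>0$, and the right hand side of (6.3) is eventually negative. This is a contradiction. ■

The conclusion fails if the multiplier is allowed to depend on the critical direction. We use an example of the type studied by Anitescu [1]. For $x\in\mathbb R^2$ and $j=1,2,3$, put

$$q_j(x):=\operatorname{Re}\big(e^{2\pi\mathrm ij/3}(x_1+\mathrm ix_2)^2\big)-\tfrac14|x|^2,$$

and consider

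$$\min z\ ;\ q_j(x)\le z\ \ (j=1,2,3),\quad |x|^2+z^2\le1. \tag{$P_0$}$$

Since $\max_jq_j(x)\ge|x|^2/4$, the origin is the only solution, and quadratic growth holds there. Condition (MF) holds at every feasible point: take $\xi=(0,0,1)$ at the origin, and $\xi=-(x,z)$ elsewhere.

The multipliers of the first three constraints form the unit simplex, and $\mathcal E(0)=\{z=0\}$. On this plane every $H(\lambda)$ has trace $-1$. By Theorem 3(i), both errors for $(P_0)$ have exact order $d^{-2}$.

**Proof of Theorem 2(iii).** Write $a=2l/(l-k)$, with integers $1\le k<l$. Add to $(P_0)$ a variable $s$ and the constraint $s^2\le1$, and take the cost

$$s^{2k}z+s^{2l}.$$

The optimal value is 0, and the solutions are the feasible points with $s=0$. At each of them the cost has zero gradient and (MF) holds. So the only multiplier is 0.

For the upper bound, $z+\varepsilon$ belongs to the set $Q_d$ of $(P_0)$ for some $\varepsilon=O(d^{-2})$. Write

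$$s^{2k}z+s^{2l}+\varepsilon^{l/(l-k)}=s^{2k}(z+\varepsilon)+\big(s^{2l}-\varepsilon s^{2k}+\varepsilon^{l/(l-k)}\big).$$

The last bracket is a nonnegative polynomial in one variable, hence a sum of squares. Thus $e_{d+k}=O(d^{-a})$.

For the lower bound, suppose that $s^{2k}z+s^{2l}+\varepsilon'\in T_d$. Substitute a fixed $s\in(0,1]$ and divide by $s^{2k}$. Then $z+(s^{2l}+\varepsilon')/s^{2k}$ belongs to the set $T_d$ of $(P_0)$, so

$$\varepsilon'\ge cs^{2k}d^{-2}-s^{2l}.$$

Choosing $s^{2(l-k)}=c/(2d^2)$ gives $\tilde e_d\ge c'd^{-a}$ with $c'>0$. ■
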